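\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SROIQ}{\mathcal{SROIQ}}
\newcommand{\TB}{\mathcal{T}}
\newcommand{\AB}{\mathcal{A}}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\sn}[1]{\mathit{#1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NP}{\textup{\textsc{NP}}}
\newcommand{\NExp}{\textup{\textsc{NExpTime}}}
\newcommand{\TwoNExp}{\textup{2\textsc{NExpTime}}}
\newcommand{\ThreeExp}{\textup{3\textsc{ExpTime}}}
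\newcommand{\ExpNExp}{\ensuremath{\textup{\textsc{ExpTime}}^{\NExp}}}
\newcommand{\NPTwo}{\ensuremath{\NP^{\TwoNExp}}}

\title{\bfseries\Large Bounded Planning over Temporal Dynamic\\
Knowledge Graphs by Counting Stars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharafi and Shahbazi state that bounded planning over $\SROIQ$ knowledge bases with delete/insert rules is \TwoNExp-hard and in \ThreeExp, and likewise the search for action sequences that end in a chosen contradiction. We give an elementary proof of these bounds. As in their setting, the plan length is unary and negative role assertions use simple roles; their bound on the number of variables is not needed. The upper bound follows by exhaustive search from one lemma: a knowledge base in normal form is consistent iff a list of local neighbourhoods can be given weights that meet three linear conditions. The proof uses neither a reasoning oracle nor the complexity of two-variable logic with counting. It also closes a gap, since the original argument takes states to be polynomial and they can be doubly exponential. The same gap affects an intermediate claim of their theorem, membership in \NP{} with a $\SROIQ$ oracle. We prove that claim only for boundedly many variables and polynomially many individuals. We show that plan existence is \ExpNExp-complete, already with eight variables per rule body, so that for plans the claim as originally stated is equivalent to the collapse $\ExpNExp=\NPTwo$.
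\end{abstract}

\section{Introduction}
\label{sec:intro}

In a \emph{Temporal Dynamic Knowledge Graph} (TDKG), events on a timeline trigger rules that change a $\SROIQ$ knowledge base. A rule is matched against what the knowledge base entails, and it may delete assertions, insert assertions and create individuals. Sharafi and Shahbazi \cite{ss} study two problems for a given bound $d$.
\begin{itemize}
\item \emph{Is there a plan?} Can at most $d$ actions make a goal true while every state stays consistent?
\item \emph{Is there a story?} Can at most $d$ actions lead through consistent states to a chosen contradiction?
\end{itemize}
Their main complexity result \cite[Section~7, ``Hardness'' and ``Upper bound'']{ss} says that both problems are \TwoNExp-hard and in \ThreeExp. For the upper bound they fix the number of variables, place the problems in \NP{} with an oracle for $\SROIQ$ consistency, and simulate the oracle by means of Kazakov's \TwoNExp{} bound \cite{kazakov}.

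\paragraph{An example.} That argument needs states of polynomial size. Consider the rule that creates, for all $x,y$ with $A(x)$ and $A(y)$, a new $z$ with $A(z)$. One firing turns $k$ instances of $A$ into $k+k^2$, so $d$ firings turn two instances into more than $2^{2^d}$. Applied to such a state as a black box, Kazakov's bound yields five exponentials of deterministic time instead of three.

\paragraph{Approach.} The terminology stays small while the ABox grows, so it is enough to have a consistency test whose exponent does not depend on the ABox. We obtain one by cutting a model into \emph{stars}, each consisting of an element and the few neighbours that matter to it, and recording how often each star occurs. The \emph{weights} so obtained satisfy three linear conditions, and any weights that satisfy them can be glued back into a model. Everything else is exhaustive search.

\paragraph{Contributions.} All results assume that $d$ is unary and that negative role assertions use simple roles.
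\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=*]
\item An elementary proof that plan existence and story existence are \TwoNExp-hard and in \ThreeExp, for any number of variables (Theorems~\ref{thm:hard} and~\ref{thm:upper}). The upper bound imports only the elimination of role chains and the fact that integer programming is in \NP. One reduction gives both lower bounds.
\item The status of the intermediate oracle claim, which \textbf{C1} does not use. We do not prove it as stated. It holds when variables are bounded and states stay polynomial, as the proof in \cite{ss} tacitly assumes (Proposition~\ref{prop:oracle}). Without the second assumption, plan existence is \ExpNExp-complete (Theorem~\ref{thm:exact}), which answers the question of \cite{ss} about its exact complexity. The claim for plans is therefore equivalent to a collapse of complexity classes (Corollary~\ref{cor:collapse}).
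\end{enumerate}

\paragraph{Organisation.} Section~\ref{sec:related} credits earlier work and Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:stars} and~\ref{sec:main} contain the whole proof of the main theorem. Section~\ref{sec:oracle} treats the oracle claim and can be skipped by a reader who wants only that proof. Section~\ref{sec:discussion} concludes.

\section{Related Work}
\label{sec:related}

\paragraph{Planning with ontologies.} The problems, the enumeration of candidates and the idea of letting a single action switch on a hard knowledge base are from \cite{ss}. We know of no other proof of their theorem. Bagheri Hariri et al.\ \cite{kab} count the individuals that actions can generate, in their analysis of weakly acyclic knowledge and action bases.

\paragraph{Counting arguments for consistency.} Kazakov's upper bound \cite{kazakov} eliminates role chains and then invokes Pratt-Hartmann's theorem on the two-variable fragment with counting \cite{ph05}. Pratt-Hartmann also proves \NP{} data complexity for each fixed sentence of that fragment \cite{ph09}. Gogacz et al.\ \cite{gogacz} and Lukumbuzya, Ortiz and \v{S}imkus \cite{los} use integer programming for $\mathcal{ALCHOIF}$ and $\mathcal{ALCHOIQ}$ with closed predicates. We do not claim that the time bound of Section~\ref{sec:stars} is new; what we add is a short proof of it.

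The closest argument is that of \cite{ph05,ph09}. Star types, colouring, and weights that may be infinite all come from there, and our conditions (W2) and (W3) are versions of (C1) and (C4) in \cite[Definition~13]{ph09}. Three changes shorten the proof. We colour along all directed paths of length two, and not only along two-way edges; this makes (W3) true for every type and removes the distinction between rare and frequent types. We leave unrelated elements without an edge, which a description logic permits, so no ``silent'' types have to be chosen. We put the ABox into the stars of the named elements, so it need not be spliced in afterwards. Three conditions remain in place of six.

\paragraph{Oracle classes.} Section~\ref{sec:oracle} combines three known devices: the census technique of Hemachandra \cite{hem}, Krentel's description of oracle answers as a lexicographic maximum \cite{krentel}, and the construction of a doubly exponential order by repeated pairing, familiar from existential rules \cite{cgp}.

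\section{Preliminaries}
\label{sec:prelim}

\subsection{Knowledge bases}

A knowledge base (KB) $\langle\TB,\AB\rangle$ in $\SROIQ$ \cite{hks} has a terminology $\TB$ of concept and role axioms and an ABox $\AB$ of assertions $C(a)$, $R(a,b)$, $\neg R(a,b)$, $a\approx b$ and $a\not\approx b$. Different names may denote the same element, and numbers may be binary. As in \cite{ss}, $R$ is simple in every stated assertion $\neg R(a,b)$. The universal role $U$ counts as non-simple and does not occur in role axioms.

A KB entails an assertion $\alpha$ iff adding $\bar\alpha$ makes it inconsistent. Here $\bar\alpha$ is the negation of $\alpha$, except that for $\alpha=R(a,b)$ it consists of $X(b)$ and $(\forall R.\neg X)(a)$, for a reserved concept name $X$. The exception avoids negating a non-simple role.

\subsection{Rules, plans and stories}

We recall the definitions of \cite{ss}. A \emph{pattern} is a finite set of atoms, that is, assertions whose arguments may be variables. An \emph{answer} in a consistent KB maps the variables to individual names so that every atom is entailed. A \emph{rule} has a pattern as its body, a delete template and an insert template. The body contains $\sn{Act}(e)$ and $\sn{hasTime}(e,\tau)$, for an action class $\sn{Act}$ and variables $e,\tau$, and it may relate $e$ to \emph{participants}. Variables that occur only in the insert template are \emph{new}.

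The \emph{step} at an instant $t$ computes all answers with $\tau=t$ to all bodies. It removes the instantiated delete templates from the ABox and then adds the instantiated insert templates, with a fresh name for each rule, answer and new variable.

An \emph{instance}, of size $s$, consists of a consistent KB $\KB_0$, a set of rules, a bound $d$ in unary, and either a goal pattern $G$ or a pattern $\gamma$ some instantiation of which contradicts the terminology. A \emph{candidate} is a list of $n\le d$ rules with values for their participants, together with a set $\Gamma$ of assumptions. The values come from a set of $\poly(s)$ names and the assumptions from a set of $\poly(s)$ assertions, so a candidate has polynomial size.

The \emph{scheduled} KB extends $\KB_0$ by $\Gamma$ and by one fresh event for each listed rule, placed at fresh instants $t_1,\dots,t_n$ that follow those of $\KB_0$. Its \emph{timeline} is the list of its names that are instants, read off from the entailed $\sn{TimeInstant}$ and $\sn{before}$ atoms. The \emph{projection} performs the steps along the timeline and stops if a state is inconsistent. Suppose that it performs all steps and that the $i$-th listed rule has an answer at $t_i$ with the given participants, for every $i$. Then the candidate is
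\begin{itemize}
\item a \emph{hypothetical plan} if the last state is consistent and $G$ has an answer in it, and a \emph{plan} if in addition $\Gamma=\emptyset$;
\item a \emph{story} if the last state is inconsistent and $\gamma$ has an instantiation each of whose atoms lies outside $\Gamma$ and is either stated in the last ABox or entailed by a consistent subset of it.
\end{itemize}

\subsection{Imported results}

A terminology is \emph{normal} if its axioms have the forms
\begin{gather*}
A_1\sqcap\dots\sqcap A_k\sqsubseteq B_1\sqcup\dots\sqcup B_l,\qquad A\equiv\{o\},\qquad A\equiv\exists R.\mathsf{Self},\\
A\sqsubseteq{\ge}n\,R.B,\qquad A\sqsubseteq{\le}n\,R.B,\qquad R\sqsubseteq S,\qquad \mathsf{Disj}(R,S),
\end{gather*}
where $A,B,A_i,B_j$ are concept names, $k,l,n\ge0$, and $R,S$ are role names or their inverses.

\begin{theorem}[Elimination of role chains \cite{kazakov,simancik}]\label{thm:normal}
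From a terminology $\TB$ one can compute a normal terminology $\TB'$ in time $2^{\poly(|\TB|)}$ such that every model of either agrees with some model of the other on the domain, the individual names, and the concept names and simple roles of $\TB$.
\end{theorem}

Here we have written universal restrictions as at-most-zero restrictions. The role $U$ is first replaced by a symmetric and transitive role with $\top\sqsubseteq\exists U.\{o\}$, which forces it to be total.

\begin{theorem}[\cite{papadimitriou}]\label{thm:ip}
Deciding whether a system of linear inequalities with integer coefficients has an integer solution is in \NP.
\end{theorem}

\begin{theorem}[\cite{kazakov}]\label{thm:kaz}
Consistency of $\SROIQ$ KBs is \TwoNExp-hard.
\end{theorem}

\section{Consistency by Counting Stars}
\label{sec:stars}

Fix a KB with a normal terminology and $m$ assertions, in which concept assertions use only concept names and $U$ does not occur. Let $t$ bound both the size of the terminology, with numbers in unary, and the number of concept and role names. The KB has $\iota\le t+2m$ individual names.

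We give the elements of an interpretation colours. The \emph{type} of $x$ records its colour, the individual names that denote it, the concept names that contain it and the roles that contain $(x,x)$. The \emph{link} from $x$ to $y\ne x$ records the two types and the roles, inverses included, that contain $(x,y)$. The reverse of a link $\ell$ is $\ell^-$. We say that $x$ \emph{counts} $y$ if $x\in A$, $(x,y)\in R$ and $y\in B$ for some axiom $A\sqsubseteq{\le}n\,R.B$. This depends only on the link.

\begin{definition}[Star]\label{def:star}
A \emph{star} is a finite coloured interpretation, possibly leaving individual names uninterpreted, with a distinguished \emph{centre}. Its other elements are \emph{leaves}. Each leaf is marked \emph{one-way} or \emph{two-way}, and no role joins two different leaves. We require the following.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item The role axioms hold, and the concept axioms hold at the centre. If the centre has a name, all names are interpreted and all assertions whose first argument denotes the centre hold.
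\item No leaf has the type of the centre, and no two two-way leaves have the same type.
\item No one-way leaf counts the centre.
\end{enumerate}
\end{definition}

\begin{definition}[Weighting]\label{def:weighting}
A \emph{weighting} is a finite nonempty set of stars with weights in $\{1,2,\dots,\infty\}$ that satisfies the conditions below. We write $w[P]$ for the total weight of the stars with property $P$.
\begin{enumerate}[label=(W\arabic*),leftmargin=*]
\item For every name $a$: $w[\text{$a$ denotes the centre}]=1$.
\item For every link $\ell$: $w[\text{$\ell$ links the centre to a two-way leaf}]$ equals the same quantity for $\ell^-$.
\item For every star in the set, with centre of type $p$, and every type $q$: its number of one-way leaves of type $q$ is at most $w[\text{the centre has type $q$ and no leaf has type $p$}]$.
\end{enumerate}
\end{definition}

\begin{lemma}[Cutting and gluing]\label{lem:stars}
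(a) If the KB is consistent, it has a weighting whose list of stars has size $(m+2)^{O(t^2)}$. (b) If it has a weighting, it is consistent.
\end{lemma}
\begin{proof}
(a) Take a countable model. From each element $x$ draw arrows to $n$ witnesses for each axiom $A\sqsubseteq{\ge}n\,R.B$ with $x\in A$, to all elements that $x$ counts, and, if $x$ has a name, to all named elements. Omit arrows from $x$ to itself. An unnamed element has at most $t$ outgoing arrows, and any element has at most $k=t+\iota$.

Colour the model so that \emph{different elements joined by a directed path of one or two arrows have different colours}. Each element reaches at most $k+k^2$ others in this way, so every finite subgraph of the graph to be coloured has a vertex of degree at most $2(k+k^2)$. Hence $c=2(k+k^2)+1$ colours suffice, by greedy colouring and compactness.

The star of $x$ is the restriction of the model to $x$ and the targets of its arrows, with the role edges between different targets erased. A leaf $y$ is two-way iff $y\to x$. Condition (S1) holds because the witnesses are kept and erasing elements or edges cannot violate an at-most restriction. Condition (S2) follows from the colouring, since two two-way leaves give a path $y\to x\to y'$. Condition (S3) holds because $y\to x$ whenever $y$ counts $x$.

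Identify isomorphic stars, and let the weight of a star be the number of elements that have it. Then (W1) is clear. By (S2), both sides of (W2) count the pairs $x\rightleftarrows y$ with link $\ell$. For (W3), let $y$ be a one-way leaf of $x$. If $y\to x'$, then $x'\ne x$, and the path $x\to y\to x'$ shows that $x'$ and $x$ differ in type. So the one-way leaves of $x$ of type $q$ are among the elements counted on the right.

At most $\iota+2^tc$ types occur. A leaf is described by a type, one of at most $4^t$ sets of roles and a mark, which gives $(m+2)^{O(t)}$ possibilities. At most $\iota$ stars have a named centre, and the others have at most $t$ leaves. The size bound follows.

(b) Take as many elements for each star as its weight says, and give them the type of its centre. By (W1) every name denotes exactly one element. We now assign a \emph{partner} to every leaf of every element $x$, and join $x$ to that partner by the link from the centre to the leaf.
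\begin{itemize}
\item \emph{Two-way leaves.} For each pair $\{\ell,\ell^-\}$, use (W2) to match the elements that have a two-way leaf with link $\ell$ bijectively with those that have one with link $\ell^-$. Matched elements are partners of each other and share one join. By (S2), $\ell\ne\ell^-$.
\item \emph{One-way leaves.} If $x$ has type $p$, use (W3) to assign to its one-way leaves of type $q$ distinct elements of type $q$ whose stars have no leaf of type $p$.
\end{itemize}
Pairs of different elements that are not joined belong to no role.

No element is its own partner, by (S2), and no pair is joined twice. Indeed, two joins of the first kind would contradict (S2). If $y$ is the partner of a one-way leaf of $x$, then $y$ has no leaf of the type of $x$, so $x$ is not the partner of any leaf of $y$; and the other one-way leaves of $x$ have other partners.

Thus the star of each $x$ embeds in the result, with its types and the links at its centre preserved. By (S1) this gives the role axioms, the assertions, and all concept axioms except possibly the at-most restrictions. For these, let $z$ be a neighbour of $x$ outside the embedded star. Then $x$ is the partner of a one-way leaf of $z$, so by (S3) $x$ does not count $z$. Hence the at-most restrictions hold as well.
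\end{proof}

\begin{corollary}[Large ABoxes]\label{cor:large}
Let a $\SROIQ$ terminology and a list of concepts and roles have total size $u$. Consistency with an ABox of $m$ assertions over these concepts and roles is decidable in nondeterministic time $(m+2)^{2^{\poly(u)}}$.
\end{corollary}
\begin{proof}
Drop assertions $U(a,b)$. For each listed concept $C$ add $A_C\sqsubseteq C$, and for each listed role $R\ne U$ add $R'\sqsubseteq R$, with $A_C$ and $R'$ fresh. Replace $C(a)$ by $A_C(a)$ and $R(a,b)$ by $R'(a,b)$. This preserves consistency. The ABox now uses only concept names and simple roles, so Theorem~\ref{thm:normal} lets us make the terminology normal, with $t=2^{\poly(u)}$.

Guess a list of stars of the size given by Lemma~\ref{lem:stars}, check (S1)--(S3), and guess which weights are infinite. An instance of (W1)--(W3) that involves an infinite weight is true or false outright. The other instances form a linear system over the positive integers, of size polynomial in that of the list and the KB. Apply Theorem~\ref{thm:ip}.
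\end{proof}

\section{The Complexity of Bounded Planning}
\label{sec:main}

\begin{theorem}[Hardness]\label{thm:hard}
The existence of a plan, of a hypothetical plan and of a story are each \TwoNExp-hard, already for $d=1$ and one rule that only inserts.
\end{theorem}
\begin{proof}
We reduce from consistency of a KB $\mathcal L$ (Theorem~\ref{thm:kaz}), which we first internalise in the usual way \cite{hks}. Replace each reflexivity axiom for a role $R$ by $R'\sqsubseteq R$ and $\top\sqsubseteq\exists R'.\mathsf{Self}$, with $R'$ fresh. The set $\TB_0$ of role axioms then holds when all role names are empty. Write all assertions as concept assertions, using nominals. Let $E$ be the conjunction of $\forall U.(\neg C\sqcup D)$ for the inclusions $C\sqsubseteq D$ and of $\exists U.(\{a\}\sqcap C)$ for the assertions $C(a)$. Then $\mathcal L$ is consistent iff $E$ is satisfiable with respect to $\TB_0$.

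Let $A$, $B$, $o$ and the vocabulary of events be fresh, and put $\TB=\TB_0\cup\{A\sqsubseteq B,\ B\sqsubseteq E\}$. The only rule has the body $\{\sn{Act}(e),\sn{hasTime}(e,\tau)\}$ and inserts $A(o)$. For plans take $\KB_0=\langle\TB,\emptyset\rangle$ and $G=\{B(o)\}$. For stories take $\KB_0=\langle\TB,\{\neg B(o)\}\rangle$ and $\gamma=\{B(o),\neg B(o)\}$. Both KBs are consistent, since $A$, $B$ and all role names may be empty.

If $E$ is satisfiable, then $\{A(o)\}$ is consistent with $\TB$ and entails $B(o)$. So the single action with $\Gamma=\emptyset$ is a plan in the first instance and a story in the second. Conversely, a hypothetical plan ends in a consistent state that entails $B(o)$. In a story $B(o)$ is neither assumed nor otherwise stated, so a consistent subset of the last ABox entails it. In both cases $E$ is satisfiable.
\end{proof}

\begin{remark}
The hardness theorem of \cite{ss} also makes the goal empty. This requires plans to be nonempty, since otherwise the empty plan solves every instance. Under that convention our reduction works with $G=\emptyset$, because every plan then ends in a consistent state that contains $A(o)$.
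\end{remark}

\begin{theorem}[Upper bound]\label{thm:upper}
With $d$ in unary, the existence of a plan, of a hypothetical plan and of a story are each in \ThreeExp. No bound on the number of variables is needed.
\end{theorem}
\begin{proof}
Call a quantity \emph{moderate} if it is at most $2^{2^{\poly(s)}}$. The instance and a scheduled KB together contain at most $q=\poly(s)$ names, so a projection has at most $q$ steps. If $N\ge2$ names exist before a step, each body has at most $N^s$ answers, and at most $N+sN^s\le N^{2s}$ names exist afterwards. So there are never more than $q^{(2s)^q}$ names. Every assertion of a state belongs to the scheduled KB or instantiates a template. Hence states have moderate size, and their concepts and roles come from a list of size $\poly(s)$.

By Corollary~\ref{cor:large}, consistency of any subset of a state, with or without an added $\bar\alpha$ for an instantiated input atom $\alpha$, can be tested in moderate nondeterministic time. It can therefore be tested in triply exponential deterministic time. Now evaluate the definitions literally. Try all candidates, all instantiations of the bodies and of $G$ or $\gamma$, and, for stories, all subsets of the last ABox. These are, respectively, exponentially, doubly exponentially and triply exponentially many cases, so the total time is triply exponential.
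\end{proof}

This completes the proof of the main theorem. Side conditions of the form \texttt{FILTER NOT EXISTS}, which \cite{ss} permits in bodies, are covered too: they are evaluated by trying all instantiations of a further pattern.

\section{The Oracle Bound}
\label{sec:oracle}

By Theorem~\ref{thm:kaz} and Corollary~\ref{cor:large}, \NP{} with an oracle for $\SROIQ$ consistency is the class \NPTwo.

\begin{proposition}[Polynomial states]\label{prop:oracle}
Fix a constant $v$ and a polynomial $f$. Consider instances whose bodies have at most $v$ variables and whose projections contain at most $f(s)$ names, for instance because no rule has new variables. On these, the problems of Theorem~\ref{thm:upper} are in \NPTwo.
\end{proposition}
\begin{proof}
Guess the candidate and compute its projection with polynomially many oracle queries, each of polynomial size. Then guess an instantiation of $G$ or $\gamma$ and, for a story, a subset of the last ABox for each atom that is not stated. Check these with the oracle.
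\end{proof}

In the class \ExpNExp{} an exponential-time machine may ask queries of exponential length. This class contains \NPTwo: try all guesses and pad the queries.

\begin{theorem}[Exact complexity]\label{thm:exact}
With $d$ in unary, the existence of a plan (with $\Gamma=\emptyset$) is \ExpNExp-complete. Hardness holds with at most eight variables per body and one in the goal.
\end{theorem}
\begin{proof}
\emph{Membership.} Try all candidates, and compute the scheduled KB of each by padded oracle queries. The \emph{tests} of a state are the state itself and its extensions by $\bar\alpha$, where $\alpha$ instantiates a timeline atom or an atom of a body or of $G$. Let $c_i$ be the number of consistent tests of the $i$-th state. It is moderate, so it has exponentially many bits.

Given $c_0,\dots,c_{i-1}$ and a number $c$, a nondeterministic machine can verify $c\le c_i$ in moderate time. It guesses $c_0$ tests of the first state and verifies their consistency by Corollary~\ref{cor:large}. All other tests must then be inconsistent, so it knows the entailed atoms and can compute the next state. It continues with $c_1,\dots,c_{i-1}$ and finally verifies $c$ tests of the $i$-th state. After exponential padding this is a \NExp{} query, so binary search finds each $c_i$ in turn. If some $c_i$ is $0$, discard the candidate. Otherwise one more query of the same kind, given all the $c_i$, decides whether it is a plan.

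\emph{Hardness: the machine.} Let $M$ run in exponential time, whatever answers it receives, with an oracle in \NExp. We may assume that on the input $u$ it asks exactly $p$ queries, where $p$ is exponential in a polynomial of $|u|$. Call $b\in\{0,1\}^p$ \emph{feasible} if, when $M$ is run with the answers $b$, every query answered $1$ belongs to the oracle. The true answer string $b^*$ is feasible. It is the greatest feasible string, because a greater one answers $1$ wrongly where the two first differ. Reading $b$ as a binary number, put $j(b)=2^p-1-b$.

Let $M'$ be a nondeterministic machine with one semi-infinite tape, whose head never falls off, that guesses $b$ and verifies feasibility. It blocks if the verification fails. Otherwise it leaves the verdict of $M$ under $b$, \textit{yes} or \textit{no}, in cell $0$, the symbol $\#$ in cells $1,\dots,j(b)$ and blanks elsewhere, and then idles forever. Choose $k$ polynomial in $|u|$ so that $W=2^{2^k}>|u|$ and every branch blocks or starts to idle within $W-2$ steps.

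The terminology describes runs of $M'$, with a role $h$ to the next cell and a role $v$ to the next moment. For all states $q$ and symbols $a$ it contains
\begin{gather*}
\sn{Start}\sqsubseteq H_{q_0}\sqcap\forall h^{|u|}.Z,\qquad \sn{Start}\sqsubseteq\forall h^i.S_{u_i}\ \ (0\le i<|u|),\qquad Z\sqsubseteq S_{\mathrm{blank}}\sqcap\forall h.Z,\\
H_q\sqcap S_a\sqsubseteq\textstyle\bigsqcup_{(q',a',\delta)}\forall v.(S_{a'}\sqcap H_{q'}^{\delta}),\qquad(\sn{Lt}\sqcup\sn{Rt})\sqcap S_a\sqsubseteq\forall v.S_a,\\
H_q\sqsubseteq\forall h.\sn{Rt}\sqcap\forall h^-.\sn{Lt},\qquad \sn{Rt}\sqsubseteq\forall h.\sn{Rt},\qquad \sn{Lt}\sqsubseteq\forall h^-.\sn{Lt}.
\end{gather*}
Here $\forall h^i$ abbreviates $i$ nested restrictions. The union ranges over the transitions from $(q,a)$ and is $\bot$ if there are none. The concept $H_{q'}^\delta$ is $\forall h.H_{q'}$, $\forall h^-.H_{q'}$ or $H_{q'}$ as the head moves right, moves left or stays.

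\emph{Hardness: the rules.} The initial ABox contains $P_0(o)$ and a chain of two names:
\[
L_0(o_0),\quad L_0(o_1),\quad \sn{First}_0(o_0),\quad \sn{Last}_0(o_1),\quad \sn{succ}_0(o_0,o_1).
\]
Put $d=2k+4$. All rules belong to one action class without participants. For $1\le l\le d$, a clock rule with precondition $P_{l-1}(o)$ deletes $P_{l-1}(o)$ and inserts $P_l(o)$. The other rules are in Table~\ref{tab:rules}. A rule listed for step $l$ also has $P_{l-1}(o)$ and the two event atoms in its body, so no body has more than eight variables. The goal is $\{P_d(o),\sn{Free}(z),S_{\sn{yes}}(z)\}$. A plan must have exactly $d$ actions, and all such plans have the same effects. So a plan exists iff these $d$ steps keep the state consistent and make the goal true.

\begin{table}[t]
\centering\small
\caption{Rules for Theorem~\ref{thm:exact}. The notation $z=\langle x,y\rangle_i$ stands for the atoms $L_{i+1}(z)$, $\sn{fst}(z,x)$, $\sn{snd}(z,y)$. Effects are insertions unless marked otherwise.}
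\label{tab:rules}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Step} & \textbf{Preconditions} & \textbf{Effect}\\ \midrule
$2i+1$, $0\le i\le k$ & $L_i(x)$, $L_i(y)$ & $z=\langle x,y\rangle_i$, $z$ new\\ \midrule
$2i+2$, $0\le i<k$ & $z=\langle x,y\rangle_i$, $z'=\langle x,y'\rangle_i$, $\sn{succ}_i(y,y')$ & $\sn{succ}_{i+1}(z,z')$\\
 & $z=\langle x,y\rangle_i$, $z'=\langle x',y'\rangle_i$, $\sn{succ}_i(x,x')$, $\sn{Last}_i(y)$, $\sn{First}_i(y')$ & $\sn{succ}_{i+1}(z,z')$\\
 & $z=\langle x,x\rangle_i$, $\sn{First}_i(x)$ & $\sn{First}_{i+1}(z)$\\
 & $z=\langle x,x\rangle_i$, $\sn{Last}_i(x)$ & $\sn{Last}_{i+1}(z)$\\ \midrule
$2k+2$ & $z=\langle x,y\rangle_k$, $z'=\langle x,y'\rangle_k$, $\sn{succ}_k(y,y')$ & $h(z,z')$\\
 & $z=\langle x,y\rangle_k$, $z'=\langle x',y\rangle_k$, $\sn{succ}_k(x,x')$ & $v(z,z')$\\
 & $z=\langle x,x\rangle_k$, $\sn{First}_k(x)$ & $\sn{Start}(z)$\\
 & $z=\langle x,y\rangle_k$, $\sn{Last}_k(x)$ & $\sn{Free}(z)$\\ \midrule
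$2k+3$ & $\sn{Free}(z)$, $S_\#(z)$ & delete $\sn{Free}(z)$\\
$2k+4$ & $\sn{Free}(z)$ & $(\neg S_\#)(z)$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Hardness: correctness.} Until $\sn{Start}$ is inserted, the ABox read as an interpretation is a model, so exactly the stated atoms are entailed. By induction $L_i$ becomes a chain of $2^{2^i}$ names for $i\le k$. Step $2k+2$ then produces a $W\times W$ grid with $\sn{Start}$ at its origin and $\sn{Free}$ on its last row. Two facts hold for this state.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item In every model the grid carries the labels $S_a$ and $H_q$ of some run that does not block, possibly among other labels. This follows by induction on the rows.
\item Every such run gives a model on the set of names. In it $S_a$ and $H_q$ describe exactly that run, $\sn{Lt}$ and $\sn{Rt}$ hold left and right of the head, $Z$ holds on the initial blanks, and all other symbols hold exactly as stated.
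\end{enumerate}
Since $b^*$ minimises $j$ among the feasible strings, $S_\#$ is entailed at position $i$ of the last row iff $1\le i\le j(b^*)$. The last two steps therefore leave $\sn{Free}$ on the other cells of that row and assert $\neg S_\#$ of them. The model (ii) of a run for $b^*$ survives, so all states are consistent. By (i), every model of the last state carries a run with $j(b)\le j(b^*)$, that is, with $b=b^*$. If $M$ accepts, $S_{\sn{yes}}$ is thus entailed at position $0$ of the last row, and the goal holds. If $M$ rejects, the model (ii) for $b^*$ refutes the goal.
\end{proof}

\begin{corollary}\label{cor:collapse}
For any fixed bound of at least eight on the number of variables, plan existence is in \NP{} with an oracle for $\SROIQ$ consistency iff $\ExpNExp=\NPTwo$.
\end{corollary}
\begin{proof}
The problem is complete for \ExpNExp, and \NPTwo{} is a subclass that is closed under polynomial-time many-one reductions.
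\end{proof}

\section{Discussion and Conclusion}
\label{sec:discussion}

The \ThreeExp{} bound rests on two observations: states are at most doubly exponential, and consistency has certificates whose exponent depends only on the terminology and the vocabulary. The second has a one-page proof by cutting and gluing stars. The argument in \cite{ss} occupies fewer lines, but it delegates consistency to \cite{kazakov}, and through it to \cite{ph05}, and it covers only polynomial states. The present proof contains the counting argument itself and covers every instance.

\paragraph{Limitations.}
\begin{itemize}[leftmargin=*]
\item \emph{The oracle claim.} We prove it only under the hypotheses of Proposition~\ref{prop:oracle}. A proof of the original statement would establish the collapse in Corollary~\ref{cor:collapse}, which to our knowledge is open.
\item \emph{Exact classes.} Theorem~\ref{thm:exact} concerns plans without assumptions. For hypothetical plans and stories we claim only the bounds of Section~\ref{sec:main} and Proposition~\ref{prop:oracle}.
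\item \emph{Scope.} Corollary~\ref{cor:large} uses the restriction of negative role assertions to simple roles. We do not revisit the results of \cite{ss} on abduction, ramification or translation into classical planning.
\end{itemize}

\end{document}
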